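\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}

\title{The Size of Discrimination in Heterogeneous Games\\ Played in Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric two-action games played in groups of fixed size $r$, drawn uniformly from $n$ individuals. Each member sees the types of the other members but not her own. We ask how much more cooperation one type can receive than another in a symmetric Nash equilibrium. In pairs, this gap can equal one in anti-coordination games and is always zero in coordination games. We show that the roles are reversed for every $r\ge3$. If each member uses a single action to play a $2\times2$ anti-coordination game against all the others, the largest gap is of exact order $1/n$. In coordination games it tends to one. Moreover, for $r\geq 3$ and among the games with a regular symmetric mixed equilibrium, these pairwise anti-coordination games are the only ones in which the largest gap tends to zero.
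\end{abstract}

\section{Introduction}

Iñarra and Laruelle (2012), Barreira da Silva Rocha and Laruelle (2013) and Iñarra, Laruelle and Zuazo-Garin (2015) analyze players who carry a label, or type, which has no effect on payoffs and is visible only to the opponent. Laruelle and Rocha (2022) solve these heterogeneous games for any number of types. In a coordination game, every symmetric equilibrium treats all types alike. In an anti-coordination game there can be up to three treatments, and one type may always meet cooperation while another never does.

In that model people meet in pairs, so a person's type has a single observer. In this paper we ask what becomes of the advantage of a favored type when it has several observers. Individuals meet in groups of $r$, and each takes one action toward the whole group. The \emph{treatment} of a type is the probability that a companion of an individual of that type cooperates. We study $\Delta_n$, the largest gap between two treatments, over all divisions of $n$ individuals into types and all symmetric equilibria.

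A third participant reverses the conclusions obtained for pairs. Call the game \emph{pairwise} if each member earns her average payoff in a $2\times2$ game against the others. For pairwise games, fixed $r$ and large $n$, the value of $\Delta_n$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $r=2$ & $r\ge3$\\ \hline
Coordination & $0$ & $1-O(1/n)$\\
Anti-coordination & $1$ & $\Theta(1/n)$
\end{tabular}
\end{center}
The upper bound of order $1/n$ holds for every type, however small. It still holds after conditioning on the identities of any $r-2$ members of the group.

One may then ask which other games remove the gap. We answer this for all $r\ge3$ and all symmetric two-action games with a regular symmetric mixed equilibrium: there are none. Any departure from pairwise payoffs, however slight, allows a gap that stays bounded away from zero as the population grows.

Our equilibria are those of a network game on a Johnson graph. Anti-coordination on networks is studied by Bramoullé (2007), and the role of the lowest eigenvalue by Bramoullé, Kranton and D'Amours (2014). The closest idea that we know is due to Stein, Ozdaglar and Parrilo (2013). They use positive semidefiniteness to show that, in the game of Chicken, the mixed Nash equilibrium is the only correlated equilibrium with conditionally independent and identically distributed actions. In our model the same positivity controls the treatment of \emph{most} individuals. To reach every individual with the right rate, we alternate it with an inversion of the inclusion matrix of subsets, whose full rank goes back to Gottlieb (1966).

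Section 2 sets out the model, Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

\section{Heterogeneous games with $r$ players}

A population $N$ of $n$ individuals is partitioned into types.\footnote{We allow types with a single member. All the equilibria that we construct have at least two individuals of each type, so the theorems also hold under that convention of Laruelle and Rocha (2022).} A group of $r\le n$ individuals is drawn uniformly. We write $k=r-1$ throughout. Each member either cooperates or defects. Her gain from cooperating rather than defecting, when $j$ of the $k$ others cooperate, is $\delta_j$, whatever the types.

We speak of a \emph{coordination} game if $\delta_j$ is strictly increasing with $\delta_0<0<\delta_k$, and of an \emph{anti-coordination} game if it is strictly decreasing with $\delta_0>0>\delta_k$. The game is \emph{pairwise} if $\delta_j$ is affine in $j$. These are the gains obtained by averaging, over the $k$ opponents, the payoffs of a matrix
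\begin{equation}\label{matrix}
\begin{array}{c|cc}
 &\text{Cooperate}&\text{Defect}\\ \hline
\text{Cooperate}&0&y\\
\text{Defect}&z&0
\end{array}
\end{equation}
A pairwise game is one of coordination if $y,z<0$ and of anti-coordination if $y,z>0$. In both cases
\[
\delta_j=(y+z)\left(\zeta-\frac jk\right),\qquad \zeta=\frac{y}{y+z}.
\]

Let $H(q_1,\dots,q_k)$ be the expected gain when the others cooperate independently with probabilities $q_1,\dots,q_k$, and let $G(q)=H(q,\dots,q)$. We call the game \emph{regular} if $G$ has a simple root in $(0,1)$, that is, if the game without types has a regular symmetric mixed equilibrium. All coordination and anti-coordination games are regular, because $G'(q)/k$ is an average of the differences $\delta_{j+1}-\delta_j$.

A member knows the composition of the population. She observes how many of her companions are of each type, and nothing else. We call the set $S$ of her $k$ companions her \emph{view}. A \emph{strategy} assigns to each $k$-subset $S$ of $N$ a probability of cooperation $\alpha(S)$ that depends only on the types in $S$, counted with multiplicity.

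We write $S-s+v$ for $(S\setminus\{s\})\cup\{v\}$. A player with view $S$ is equally likely to be any $v\notin S$, and her companion $s$ then has view $S-s+v$. If the others play $\alpha$, her expected gain is
\begin{equation}\label{gain}
\F(S)=\frac1{n-k}\sum_{v\notin S}H\big((\alpha(S-s+v))_{s\in S}\big).
\end{equation}
Hence $\alpha$ is a symmetric Nash equilibrium if and only if, for every $S$,
\begin{equation}\label{eq}
\alpha(S)=1\ \text{ when }\F(S)>0,\qquad \alpha(S)=0\ \text{ when }\F(S)<0.
\end{equation}

For $Q\subset N$ with $|Q|\le k$, let $\tau(Q)$ be the average of $\alpha(S)$ over the views $S\supseteq Q$. It is the probability that, in a random group containing $Q$, a random member outside $Q$ cooperates. The \emph{treatment} of type $t$ is $\tau_t=\tau(\{i\})$, where $i$ is any individual of that type. Finally,
\[
\Delta_n=\sup\ \max_{t,t'}|\tau_t-\tau_{t'}|,
\]
where the supremum is over all partitions of $N$ into types and all symmetric equilibria.

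For $r=2$ this is the model of Laruelle and Rocha (2022). Their Theorem 3 gives $\Delta_n=0$ in coordination games. In anti-coordination games $\Delta_n=1$: as in their Theorem 4, it is an equilibrium to cooperate exactly with a type of $\lceil (n-1)\zeta\rceil$ individuals.

\section{Treatments in symmetric Nash equilibria}

From now on $r\ge3$. Given a function $f$ on the $k$-subsets of $N$, define for $|R|=k-1$ and $|S|=k$
\[
d(R)=\sum_{v\notin R}f(R+v),\qquad w(S)=\sum_{s\in S}d(S-s),\qquad h(S)=w(S)-kf(S).
\]
In a pairwise anti-coordination game, with $f=\alpha-\zeta$, we have
\begin{equation}\label{linear}
\F(S)=-\frac{y+z}{k(n-k)}\,h(S),\qquad \tau(R)-\zeta=\frac{d(R)}{n-k+1}.
\end{equation}
At equilibrium, therefore, $f$ and $w$ have opposite signs wherever $|w|$ is large. The following lemma turns this into a bound on every $d(R)$ that does not depend on $n$.

\begin{lemma}\label{L1}
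Let $n\ge2k^2$, $0<c\le1$ and $K\ge0$. Suppose that $|f(S)|\le1$ and $c|w(S)|+f(S)w(S)\le2K$ for every $S$. Then, for every $(k-1)$-subset $R$,
\[
|d(R)|\le\frac{2K}{k}\left(\frac{2^{k+2}}{c}\right)^{k}.
\]
\end{lemma}

The first theorem covers pairwise anti-coordination games ($\eta=0$) and the games close to them.

\begin{theorem}\label{T1}
Let $r\geq3$, $y,z>0$, $\zeta=y/(y+z)$ and $\eta\ge0$. Consider a game with
\[
\left|\frac{\delta_j}{y+z}-\left(\zeta-\frac jk\right)\right|\le\eta\qquad(0\le j\le k).
\]
For every partition into types, every symmetric equilibrium and every set $Q$ of at most $r-2$ individuals,
\[
|\tau(Q)-\zeta|\le C\left(\eta+\frac1n\right),\qquad\text{where }C=4\left(\frac{2^{k+2}}{\min(\zeta,1-\zeta)}\right)^{k}.
\]
In particular $\Delta_n\le 2C(\eta+1/n)$.
\end{theorem}

Nearly equal treatments bring nearly equal payoffs.

\begin{corollary}\label{C1}
Fix $r\ge3$, and let payoffs be averages of matrix (\ref{matrix}) with $y,z>0$. In a symmetric equilibrium, the expected payoff of each individual in the groups to which she belongs is $yz/(y+z)+O(1/n)$, uniformly over partitions and equilibria.
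\end{corollary}

The constant $C$ is large. The next theorem gives bounds that depend neither on the payoffs nor on the size of the group, and shows that the rate $1/n$ is exact.

\begin{theorem}\label{T2}
Consider a pairwise anti-coordination game.
\begin{enumerate}
\item If $3\le r\le n$, then $\Delta_n\le\sqrt{2/n}$. If $r=3$, then $\Delta_n\le2/(n-1)$.
\item For fixed $r\ge3$ and every $0<\varepsilon<\min(\zeta,1/2)$,
\[
\liminf_{n\to\infty}n\Delta_n\ge\frac{k}{k-1}\cdot\frac{(1-\zeta)\,\varepsilon^{k-1}}{(1-\varepsilon)^k}.
\]
\end{enumerate}
In particular, $n\Delta_n\to2$ when $r=3$ and $y=z$.
\end{theorem}

In the equilibria that prove the second part, a player cooperates with probability one when all her companions belong to a given minority. So behavior can still depend strongly on types, and $r-2$ cannot be replaced by $r-1$ in Theorem \ref{T1}. What vanishes is the net advantage of having one type rather than another.

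Coordination games change in the opposite direction.

\begin{theorem}\label{T3}
Consider a coordination game with $r\ge3$, pairwise or not. For all large $n$,
\[
\Delta_n\ge1-\frac{2(r-2)}{n-1}.
\]
\end{theorem}

It remains to consider general games that are not pairwise. Here anti-coordination is not enough to close the gap.

\begin{theorem}\label{T4}
Consider a regular game with $r\ge3$ that is not pairwise. Then $\liminf_{n\to\infty}\Delta_n>0$. This remains true if only partitions into at most three types are allowed.
\end{theorem}

An example is the volunteer's dilemma, in which $\delta_0>0>\delta_1=\dots=\delta_k$. Together, these results give a dichotomy.

\begin{theorem}\label{T5}
Consider a regular game with $r\ge3$. If it is a pairwise anti-coordination game, then $\Delta_n=\Theta(1/n)$. Otherwise $\liminf_{n\to\infty}\Delta_n>0$.
\end{theorem}

The persistent gap may be small. By Theorem \ref{T1}, for large $n$ it is at most of the order of the distance from the game to a pairwise anti-coordination game.

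\section{Discussion}

The reversal can be explained informally. In a pair, a person's type is a private signal of her opponent. In a larger group it is a signal shared by at least two players who also play against each other. Coordinating players can use a shared signal as a convention, so the presence of one person can make everyone else cooperate. Anti-coordinating players undo a shared signal: if the others are too cooperative in the presence of some person, it pays to defect in her presence. This correction works when incentives depend only on the expected number of cooperators. With other payoffs, correlations between actions matter as well, and they can offset a difference in treatment.

Theorem \ref{T1} also has a combinatorial reading. The Johnson graph has the $k$-subsets of $N$ as vertices, two of them being adjacent when they share $k-1$ elements. Color its vertices red and blue so that no change of a single color increases the number of edges between the two colors. Such a coloring is an equilibrium for $y=z$, with one individual per type. Hence every $(k-1)$-subset lies in $(n-k+1)/2+O_k(1)$ red sets. The existence of a coloring this balanced follows from Beck and Fiala (1981), with a much better constant. Theorem \ref{T1} shows that \emph{every} locally maximal cut has bounded imbalance.

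Two matters are left for further work. When $r$ grows with $n$, we do not know whether the order $n^{-1/2}$ in Theorem \ref{T2} can be attained. We also do not classify the games in which $G$ has no simple root in $(0,1)$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barreira da Silva Rocha, A., Laruelle, A. (2013). Evolution of cooperation in the snowdrift game with heterogeneous population. \emph{Advances in Complex Systems} 16, 1350036.
\item Beck, J., Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1--8.
\item Bramoullé, Y. (2007). Anti-coordination and social interactions. \emph{Games and Economic Behavior} 58, 30--49.
\item Bramoullé, Y., Kranton, R., D'Amours, M. (2014). Strategic interaction and networks. \emph{American Economic Review} 104, 898--930.
\item Gottlieb, D. H. (1966). A certain class of incidence matrices. \emph{Proceedings of the American Mathematical Society} 17, 1233--1237.
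\item Iñarra, E., Laruelle, A. (2012). Artificial distinction and real discrimination. \emph{Journal of Theoretical Biology} 305, 110--117.
\item Iñarra, E., Laruelle, A., Zuazo-Garin, P. (2015). Games with perceptions. \emph{Journal of Mathematical Psychology} 64--65, 58--65.
\item Laruelle, A., Rocha, A. (2022). Discrimination in heterogeneous games. arXiv:2206.05087.
\item Stein, N. D., Ozdaglar, A., Parrilo, P. A. (2013). Exchangeable equilibria, Part I: Symmetric bimatrix games. arXiv:1307.3586.
\end{list}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{L1}}]
For $0\le j\le k-1$, let $W_j$ be the maximum over $|Q|\le j$ of the average of $|w(S)|$ over $S\supseteq Q$. Let $D_j$ be the maximum over $|Q|\le j$ of the average of $|d(R)|$ over $R\supseteq Q$. Put $D_{-1}=0$. We must bound $D_{k-1}=\max_R|d(R)|$.

\emph{Step 1: bounding $W_j$ by $D_{j-1}$.} Let $|Q|\le j$. Grouping terms according to $R=S-s$,
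\[
\sum_{S\supseteq Q}f(S)\sum_{s\in S\setminus Q}d(S-s)=\sum_{R\supseteq Q}d(R)^2\ge0.
\]
Summing the hypothesis over $S\supseteq Q$ therefore gives
\[
c\sum_{S\supseteq Q}|w(S)|\le\sum_{S\supseteq Q}\Big(2K+\sum_{q\in Q}|d(S-q)|\Big).
\]
For fixed $q\in Q$, the sets $S-q$ are distinct. They form a proportion $(n-k+1)/(n-|Q|+1)\ge1/2$ of the $(k-1)$-sets containing $Q-q$. So the average of $|d(S-q)|$ is at most $2D_{j-1}$, and
\begin{equation}\label{step1}
cW_j\le2K+2kD_{j-1}.
\end{equation}

\emph{Step 2: bounding $D_j$ by $W_j$.} Fix a $(k-1)$-set $R$. For $0\le i\le k-1$, let $w_i$ be the average of $w$ over the $k$-sets that meet $R$ in exactly $i$ elements. Let $d_i$ be the corresponding average of $d$ over $(k-1)$-sets, and put $d_{-1}=0$. By symmetry, $w_i=i\,d_{i-1}+(k-i)d_i$, that is,
\[
\frac1k\binom ki w_i=\binom{k-1}{i-1}d_{i-1}+\binom{k-1}{i}d_i.
\]
The alternating sum telescopes, and $d_{k-1}=d(R)$. Thus
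\begin{equation}\label{inversion}
d(R)=\frac1k\sum_{i=0}^{k-1}(-1)^{k-1-i}\binom ki w_i.
\end{equation}

Now fix $i$ and a set $Q$ with $|Q|\le j$. Draw $R\supseteq Q$ uniformly, and then draw $S$ uniformly subject to $|S\cap R|=i$. The law of $S$ is invariant under permutations of $N\setminus Q$. Hence, conditionally on $S\cap Q=Q'$, the set $S$ is uniform among the $k$-sets with that intersection. These form a proportion at least $1-k^2/n\ge1/2$ of the $k$-sets containing $Q'$. It follows that the expectation of $|w(S)|$ is at most $2W_j$. Taking absolute values in (\ref{inversion}) and averaging over $R\supseteq Q$, we get
\begin{equation}\label{step2}
D_j\le\frac{2^{k+1}}{k}W_j.
\end{equation}

With $B=2^{k+2}/c$, inequalities (\ref{step1}) and (\ref{step2}) give $D_j\le B(K/k+D_{j-1})$. Hence $D_{k-1}\le(B+\dots+B^k)K/k\le2B^kK/k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
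If $n<2k^2$, then $C/n\ge1$ and there is nothing to prove. Otherwise let $f=\alpha-\zeta$, $c=\min(\zeta,1-\zeta)$ and $K=k(1+(n-k)\eta)$. The gain $\F(S)$ differs from the expression in (\ref{linear}) by at most $(y+z)\eta$.

If $w(S)>K$, then $h(S)>k(n-k)\eta$, so $\F(S)<0$ and $f(S)=-\zeta$. Likewise $w(S)<-K$ forces $f(S)=1-\zeta$. In both cases $c|w(S)|+f(S)w(S)\le0$. If $|w(S)|\le K$, this expression is at most $2K$. Lemma \ref{L1} applies, and for $|R|=k-1$ it gives
\[
|\tau(R)-\zeta|=\frac{|d(R)|}{n-k+1}\le\frac C2\cdot\frac{1+(n-k)\eta}{n-k+1}\le C\left(\eta+\frac1n\right).
\]
For a smaller set $Q$, the number $\tau(Q)$ is the average of $\tau(R)$ over $R\supseteq Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
In the group $R+i+i'$, individual $i$ has view $R+i'$ and individual $i'$ has view $R+i$. By (\ref{matrix}), the payoff of $i$ against $i'$ is
\[
\frac{yz}{y+z}+(z-y)f(R+i)-(y+z)f(R+i)f(R+i').
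\]
Fix $i$, and average over $R$ and $i'$. The average of $f(R+i)$ is $\tau(\{i\})-\zeta$. For fixed $R$, the average of $f(R+i')$ is $(d(R)-f(R+i))/(n-k)$. Both are $O(1/n)$ by Theorem \ref{T1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
(1) Fix two individuals $i,i'$ and let $N'=N\setminus\{i,i'\}$. For $R,Q\subseteq N'$ with $|R|=k-1$ and $|Q|=k-2$, put
\[
g(R)=\alpha(R+i)-\alpha(R+i'),\qquad \sigma(Q)=\sum_{v\in N'\setminus Q}g(Q+v).
\]
Let $\bar g$ be the average of $g$. The average of $\sigma$ is $(n-k)\bar g$, and
\begin{equation}\label{gap}
\tau(\{i\})-\tau(\{i'\})=\frac{n-k}{n-1}\,\bar g.
\end{equation}
The number $h(S)$ is the sum of $f$ over the sets $S-s+v$ with $s\in S$ and $v\notin S$. In $h(R+i)-h(R+i')$, the sets that contain both or neither of $i,i'$ cancel. This leaves
\begin{equation}\label{difference}
h(R+i)-h(R+i')=\sum_{s\in R}\sigma(R-s)-kg(R).
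\end{equation}

If $g(R)>0$, then $\alpha(R+i)>0$ and $\alpha(R+i')<1$, so $h(R+i)\le0\le h(R+i')$. The case $g(R)<0$ is symmetric. Hence the product of $g(R)$ and (\ref{difference}) is never positive. Summing over $R$,
\[
\sum_Q\sigma(Q)^2\le k\sum_Rg(R)^2\le k\binom{n-2}{k-1}.
\]
There are $\binom{n-2}{k-2}$ sets $Q$, so the Cauchy--Schwarz inequality gives
\[
(n-k)^2\bar g^2\le\frac{k(n-k)}{k-1}\le2(n-2).
\]
By (\ref{gap}), the gap is at most $\sqrt{2(n-2)}/(n-1)\le\sqrt{2/n}$.

If $k=2$, the difference (\ref{gap}) equals $\sigma(\emptyset)/(n-1)$. When it is positive, some $R$ has $g(R)>0$, and (\ref{difference}) gives $\sigma(\emptyset)\le2g(R)\le2$.

(2) Take two types, the minority having $m=\lfloor\varepsilon n\rfloor$ members. Write $f_j,d_j,h_j$ for the values of $f,d,h$ on sets with $j$ minority members. Then
\[
d_j=(m-j)f_{j+1}+(n-m-k+1+j)f_j,\qquad h_j=j\,d_{j-1}+(k-j)d_j-kf_j,
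\]
where terms with coefficient zero are omitted. Set $f_k=1-\zeta$, and consider the linear system $h_0=\dots=h_{k-1}=0$ in the unknowns $f_0,\dots,f_{k-1}$.

After division by $n$, the coefficients converge as $n\to\infty$. The limit system is equivalent to $\varepsilon f_{j+1}+(1-\varepsilon)f_j=0$ for all $j<k$. Its unique solution is
\[
f_j=(1-\zeta)\left(-\frac{\varepsilon}{1-\varepsilon}\right)^{k-j}.
\]
So for large $n$ the system has a unique solution, which converges to this one. The assumption on $\varepsilon$ places $f_0,\dots,f_{k-1}$ in $(-\zeta,1-\zeta)$. The terms in $d$ cancel in the alternating sum, as in (\ref{inversion}), and so
\[
h_k=\sum_{j=0}^k(-1)^{k-j}\binom kjh_j=-k\sum_{j=0}^k(-1)^{k-j}\binom kjf_j\ \longrightarrow\ -\frac{k(1-\zeta)}{(1-\varepsilon)^k}<0.
\]
By (\ref{eq}) and (\ref{linear}), $\alpha=\zeta+f$ is an equilibrium for large $n$.

Take $i$ in the minority and $i'$ in the majority, and average (\ref{difference}) over $R$. We obtain
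\[
h_k\,(\varepsilon^{k-1}+o(1))=\big((k-1)(n-k)-k\big)\bar g.
\]
With (\ref{gap}), this proves the lower bound. For $k=2$ and $\zeta=1/2$, that bound tends to $2$ as $\varepsilon\to1/2$, which matches part (1).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Exchanging the names of the actions replaces $\delta_j$ by $-\delta_{k-j}$ and does not change $\Delta_n$. Since $\delta_1\le\delta_{k-1}$, we may assume that $\delta_{k-1}\ge0$.

Let two individuals form a favored type, and let the others form a second type. Put $\alpha(S)=1$ if $S$ contains a favored individual, and $\alpha(S)=0$ otherwise. In the first case at least $k-1$ members of $S$ see a favored individual and cooperate, so $\F(S)\ge\delta_{k-1}\ge0$. In the second case
\[
\F(S)=\delta_0+\frac{2(\delta_k-\delta_0)}{n-k},
\]
which is negative for large $n$. Thus $\alpha$ is an equilibrium. The favored type has treatment $1$, and the other type has treatment at most $2(k-1)/(n-1)$.
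\end{proof}

\noindent\textbf{Preparation for Theorem \ref{T4}.}
We place a few small types next to a large majority. Behavior toward views that contain a majority member will cancel the linear part of the incentives. The other views are then governed by the nonlinear part alone.

Let $\zeta\in(0,1)$ be a simple root of $G$, and let $e_l$ be the elementary symmetric polynomial of degree $l$. The function $H$ is symmetric and affine in each variable, and the game is not pairwise. Hence
\[
\widehat H(u):=H(\zeta+u_1,\dots,\zeta+u_k)=a_1e_1(u)+P(u),\qquad P=\sum_{l=\ell}^ka_le_l,
\]
where $a_1=G'(\zeta)/k\ne0$, $2\le\ell\le k$ and $a_\ell\ne0$.

From here on, $S$ and $R$ denote multisets of $k$ and $k-1$ \emph{types}. The operation $S-s+v$ replaces one copy of $s$, and lists indexed by $s\in S$ respect multiplicities.

Let $T'$ be a finite set of types with positive probabilities $\mu_v$. Let $\mathcal A$ be the set of maps $\varphi$ from the $k$-multisets of $T'$ to $[-\zeta,1-\zeta]$. For $\varphi\in\mathcal A$, define
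\begin{align*}
\rho(S)&=\sum_{v\in T'}\mu_vP\big((\varphi(S-s+v))_{s\in S}\big),\\
M(R)&=\sum_{v\in T'}\mu_v\varphi(R+v),\\
Z(R)&=\sum_{v\in T'}\mu_v\,\varphi(R+v)\,e_{\ell-1}\big((M(R-s+v))_{s\in R}\big).
\end{align*}
For $t\in T'$, let $Y_t$ be the expectation of $Z(t+v_1+\dots+v_{k-2})$, where the $v_i$ are independent with law $\mu$. All these quantities are continuous functions of $\varphi$.

Let $\tilde\rho$ be a continuous map that, like $\rho$, assigns to each $\varphi\in\mathcal A$ a vector $(\tilde\rho(S))_S$. We say that $\varphi$ \emph{solves} $\tilde\rho$ if $\varphi(S)=1-\zeta$ whenever $\tilde\rho(S)>0$, and $\varphi(S)=-\zeta$ whenever $\tilde\rho(S)<0$. A compact set $\mathcal K\subseteq\mathcal A$ is \emph{robust} if, for each neighborhood $U$ of $\mathcal K$ in $\mathcal A$, every $\tilde\rho$ that is uniformly close enough to $\rho$ has a solution in $U$.

\begin{lemma}\label{L2}
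Assume that $\ell\ge3$ or $|T'|=1$. Suppose that $\mathcal K$ is robust and that, at each point of $\mathcal K$, some $Y_t$ is nonzero. Then for all large $n$ there is a symmetric equilibrium with $|T'|+1$ types whose gap exceeds a positive constant independent of $n$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{L2}}]
Add a type $0$, and put $x_0=1-\varepsilon$ and $x_v=\varepsilon\mu_v$ for $v\in T'$. Give $n_v=\lfloor x_vn\rfloor$ members to each $v\in T'$, and the remaining $n_0$ to type $0$. With $f=\alpha-\zeta$, equation (\ref{gain}) becomes
\begin{equation}\label{pi}
\F(S)=\sum_v\pi_v(S)\,\widehat H\big((f(S-s+v))_{s\in S}\big),\qquad \pi_v(S)=\frac{n_v-m_v(S)}{n-k},
\end{equation}
where $m_v(S)$ is the multiplicity of $v$ in $S$. As $n\to\infty$, $\pi_v(S)\to x_v$. The \emph{level} of a multiset is its number of zeros.

\emph{Step 1: the views of positive level.} Set $f=\varphi$ at level $0$. Consider the equations $\F(S)=0$ at positive levels, with the values of $f$ at positive levels as unknowns, and with $\pi$ and $\varphi$ as parameters.

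Let $\pi^0$ put all the weight on type $0$. At $\pi^0$ the equations do not involve $\varphi$, and $f=0$ solves them. The linear part of the equation for a view $S$ of level $i$ is then $a_1if(S)$ plus terms of level $i+1$. The Jacobian is thus triangular and invertible. By the implicit function theorem and the compactness of $\mathcal A$, for $\pi$ near $\pi^0$ and all $\varphi\in\mathcal A$ there is a solution that is smooth in $(\pi,\varphi)$ and vanishes at $\pi^0$.

In Steps 2 and 3 we study this solution at the limit $\pi_v(S)=x_v$, as $\varepsilon\to0$. All estimates are uniform in $\varphi$.

\emph{Step 2: the gains at level $0$.} We know that $f=O(\varepsilon)$ at positive levels. Let $u_i$ be the maximum of $|f|$ over the levels $\ge i$. The equations at these levels have an invertible triangular linear part, and they involve level $i-1$ only through terms of weight $\varepsilon$. Thus $u_i=O(u_i^2+\varepsilon u_{i-1})$ for $i\geq1$, and by induction $u_i=O(\varepsilon^i)$.

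For $R$ of level $0$, the equation for the view $R+0$ now reads $a_1f(R+0)+\varepsilon a_1M(R)=O(\varepsilon^2)$. Hence
\begin{equation}\label{level1}
f(R+0)=-\varepsilon M(R)+O(\varepsilon^2).
\end{equation}
For $S$ of level $0$, substitution in (\ref{pi}) gives
\begin{equation}\label{level0}
\F(S)=\varepsilon\Big[a_1\sum_{s\in S}M(S-s)+\rho(S)\Big]+a_1\sum_{s\in S}f(S-s+0)+O(\varepsilon^2)=\varepsilon\rho(S)+O(\varepsilon^2).
\end{equation}

\emph{Step 3: the treatments.} With sums over all types, put
\[
\bar d(R)=\sum_vx_vf(R+v),\qquad \nu(S)=\sum_vx_vP\big((f(S-s+v))_{s\in S}\big).
\]
Then $\F(S)=a_1\sum_{s\in S}\bar d(S-s)+\nu(S)$. For $R$ of level $i$, the equation $\F(R+0)=0$ is
\begin{equation}\label{descent}
(i+1)\,\bar d(R)+\sum_{s\in R,\ s\ne0}\bar d(R-s+0)=-\frac{\nu(R+0)}{a_1}.
\end{equation}
In a term of $\nu(R+0)$ with $v\in T'$, there are $i+1$ arguments of level $i$, and the others have level $i+1$. In the term with $v=0$, all these levels are higher by one. Since $P$ has no term of degree below $\ell$, Step 2 gives
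\[
\nu(R+0)=
\begin{cases}
(-1)^{\ell-1}a_\ell\,\varepsilon^\ell Z(R)+O(\varepsilon^{\ell+1})&\text{if }i=0,\\
O(\varepsilon^{2\ell-1})&\text{if }i=1,\\
O(\varepsilon^{\ell i+1})&\text{if }i\ge2.
\end{cases}
\]
We solve (\ref{descent}) downward from level $k-1$. At a level $i\ge1$ we obtain $\bar d(R)=O(\varepsilon^{\ell+i+1})$, except when $\ell=2$ and $i=1$, where we obtain $O(\varepsilon^3)$. At level $0$,
\[
\bar d(R)=(-1)^\ell\frac{a_\ell}{a_1}\varepsilon^\ell Z(R)+O(\varepsilon^{\ell+1}).
\]

In the limit $n\to\infty$, the number $\tau_t-\zeta$ is the expectation of $\bar d(t+v_1+\dots+v_{k-2})$, where the $v_i$ are independent with law $x$. For $t=0$ this multiset has level $i\ge1$ with probability $O(\varepsilon^{k-1-i})$. So $\tau_0-\zeta=O(\varepsilon^{k+\ell-1})$. For $t\in T'$ it has level $0$ with probability $\varepsilon^{k-2}$, and level $i$ with probability $O(\varepsilon^{k-2-i})$. If $\ell\ge3$, it follows that
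\begin{equation}\label{expansion}
\tau_t-\tau_0=\kappa\,\varepsilon^{k+\ell-2}\,Y_t+O(\varepsilon^{k+\ell-1})\qquad(t\in T'),
\end{equation}
with $\kappa=(-1)^\ell a_\ell/a_1\ne0$.

If $\ell=2$, then $|T'|=1$, so $\varphi$ is a number and $Y_t=Z=(k-1)\varphi^2$. Level $1$ now also contributes. For $R$ of level $1$, (\ref{level1}) gives $\nu(R+0)=a_2\varphi^2\varepsilon^3+O(\varepsilon^4)$, and so $\bar d(R)=-a_2\varphi^2\varepsilon^3/(2a_1)+O(\varepsilon^4)$. This level has probability $(k-2)\varepsilon^{k-3}(1-\varepsilon)$. Therefore
\[
\tau_t-\tau_0=\frac{a_2}{a_1}\Big(k-1-\frac{k-2}{2}\Big)\varphi^2\varepsilon^k+O(\varepsilon^{k+1}).
\]
The bracket equals $k/2$, so (\ref{expansion}) again holds with a nonzero constant $\kappa$.

\emph{Step 4: finite populations.} Choose a neighborhood $U$ of $\mathcal K$ on which $\max_t|Y_t|$ is bounded away from zero. Fix $\varepsilon$ so small that, at the limit $\pi=x$, three conditions hold with room to spare:
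\begin{itemize}
\item at positive levels, $f$ lies in $(-\zeta,1-\zeta)$;
\item at level $0$, the map $\varphi\mapsto\F/\varepsilon$ is as close to $\rho$ as robustness requires for $U$, which is possible by (\ref{level0});
\item on $U$, $\max_t|\tau_t-\tau_0|$ exceeds a positive constant, which is possible by (\ref{expansion}).
\end{itemize}
As $n\to\infty$, the solution of Step 1, the gains and the treatments converge uniformly in $\varphi$. So the three conditions hold for all large $n$. By robustness, some $\varphi\in U$ solves $\F/\varepsilon$. The corresponding strategy satisfies (\ref{eq}) at level $0$, and has $\F=0$ at all other levels. It is the required equilibrium.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
We construct a set $\mathcal K$ as in Lemma \ref{L2}, with $|T'|\le2$.

\emph{Case 1: $\ell$ is even, or $a_\ell>0$.} Take $|T'|=1$. Then $\varphi$ is a number, and
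\[
\rho=\sum_{l\ge\ell}\binom kla_l\varphi^l,\qquad Y_t=\binom{k-1}{\ell-1}\varphi^\ell.
\]
There is a small $\lambda\ne0$ at which $\rho$ has the sign of $\lambda$. If $\lambda>0$, take $\mathcal K=[\lambda,1-\zeta]$. A continuous $\tilde\rho$ close to $\rho$ is positive at $\lambda$. Either it vanishes somewhere in $\mathcal K$, or it is positive at $1-\zeta$. In both cases it has a solution in $\mathcal K$. If $\lambda<0$, the same argument applies to $\mathcal K=[-\zeta,\lambda]$. Finally, $Y_t\ne0$ on $\mathcal K$.

\emph{Case 2: $\ell\ge3$ is odd and $a_\ell<0$.} Take $T'=\{1,2\}$ with $\mu_2/\mu_1=\theta^\ell$, where $\theta>0$ will be small. A subscript $j$ refers to a multiset with $j$ copies of type $2$, and $p^{[j]}$ stands for $j$ copies of the argument $p$. Then
\begin{equation}\label{rhoj}
\rho_j/\mu_1=P\big(\varphi_{j-1}^{[j]},\varphi_j^{[k-j]}\big)+\theta^\ell P\big(\varphi_j^{[j]},\varphi_{j+1}^{[k-j]}\big).
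\end{equation}
Put $J=k-\ell+1$, so that $1\le J\le k-2$, and put $\lambda=1-\zeta$. We look for values
\[
\varphi_j=\lambda(-\theta)^{J-j}\xi_j\quad(0\le j\le J),\qquad \xi_J=1,
\]
such that $\rho_0=\dots=\rho_{J-1}=0$. These equations do not involve $\varphi_{J+1},\dots,\varphi_k$. All estimates below, as $\theta\to0$, are uniform in those remaining coordinates.

\emph{Solving the equations.} Write $A_{j,l}(p,q)=e_l\big((-\theta p)^{[j]},q^{[k-j]}\big)$. For $j<J$, divide (\ref{rhoj}) by $a_\ell\lambda^\ell(-\theta)^{\ell(J-j)}$. Since $\ell$ is odd, the equation $\rho_j=0$ becomes
\begin{equation}\label{scaled}
\sum_{l=\ell}^k\frac{a_l\lambda^{l-\ell}}{a_\ell}\Big[(-\theta)^{(l-\ell)(J-j)}A_{j,l}(\xi_{j-1},\xi_j)-(-\theta)^{(l-\ell)(J-j-1)}A_{j,l}(\xi_j,\xi_{j+1})\Big]=0.
\end{equation}
This is polynomial in $\theta$ and $\xi$. Note that $A_{J-1,l}=O(\theta^{l-\ell})$, because $k-(J-1)=\ell$. Put $X_j=\xi_j^\ell-\xi_{j+1}^\ell$. At $\theta=0$ the system reduces to $\binom{k-j}{\ell}X_j=0$ for $j<J$. It has the solution $\xi_j=1$, with an invertible triangular Jacobian. For small $\theta$ it therefore has a solution $\xi_j=1+O(\theta)$, at which the Jacobian is still invertible. Let $\mathcal K$ be the set of $\varphi\in\mathcal A$ whose coordinates $\varphi_0,\dots,\varphi_J$ take the corresponding values.

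\emph{Robustness.} Since $k-J=\ell-1$, on $\mathcal K$ we have
\[
\rho_J/\mu_1=-a_\ell J\lambda^\ell\theta+O(\theta^2),
\]
which is positive for small $\theta$. Fix such a $\theta$. Write $\varphi_<=(\varphi_0,\dots,\varphi_{J-1})$ and $\rho_<=(\rho_0,\dots,\rho_{J-1})$, and keep $\varphi_J=\lambda$. Let $L$ be the invertible Jacobian of $\rho_<$ with respect to $\varphi_<$ at our solution.

Given a neighborhood $U$ of $\mathcal K$, choose a closed ball $\mathcal B$ around this solution, and let
\[
V=\mathcal B\times\{\lambda\}\times[-\zeta,1-\zeta]^{k-J}.
\]
If $\mathcal B$ is small enough, then $V\subseteq U$, $\rho_J>0$ on $V$, and $\varphi_<\mapsto\varphi_<-L^{-1}\rho_<$ maps $\mathcal B$ into the concentric ball of half the radius.

For $\tilde\rho$ close to $\rho$, define a continuous map from $V$ to itself as follows. Replace $\varphi_<$ by $\varphi_<-L^{-1}\tilde\rho_<$, keep $\varphi_J$, and for $j>J$ replace $\varphi_j$ by the point of $[-\zeta,1-\zeta]$ nearest to $\varphi_j+\tilde\rho_j$. Brouwer's theorem gives a fixed point. There $\tilde\rho_<=0$ and $\tilde\rho_J>0$, and the coordinates $j>J$ satisfy the required sign conditions. So the fixed point solves $\tilde\rho$, and $\mathcal K$ is robust.

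\emph{Some $Y_t$ is nonzero.} Let $b=\lambda a_{\ell+1}/a_\ell$, with $b=0$ if $\ell=k$. We expand (\ref{scaled}) to first order. In the bracket with $l=\ell$, the two terms with exactly one explicit factor $\theta$ cancel up to $O(\theta^2)$, since $\xi=1+O(\theta)$. That bracket is thus $\binom{k-j}{\ell}X_j+O(\theta^2)$. Up to $O(\theta^2)$, the terms with $l>\ell$ contribute $b(J-1)\theta$ if $j=J-1$, contribute $b\theta$ if $j=J-2$, and contribute nothing otherwise. Hence, up to $O(\theta^2)$ and omitting negative indices,
\begin{equation}\label{X}
X_{J-1}=-b(J-1)\theta,\qquad X_{J-2}=-\frac{b\theta}{\ell+1},\qquad X_j=0\quad(j<J-2).
\end{equation}

Next, $M_j=\mu_1(\varphi_j+\theta^\ell\varphi_{j+1})=\varphi_j(1+O(\theta^2))$ for $j\le J$, because $\ell\ge3$. Also
\[
Z_j/\mu_1=\varphi_j\,e_{\ell-1}\big(M_{j-1}^{[j]},M_j^{[k-1-j]}\big)+\theta^\ell\varphi_{j+1}\,e_{\ell-1}\big(M_j^{[j]},M_{j+1}^{[k-1-j]}\big).
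\]
For $j<J$, the same cancellation gives
\[
Z_j/\mu_1=\lambda^\ell(-\theta)^{\ell(J-j)}\left[\binom{k-1-j}{\ell-1}X_j+O(\theta^2)\right].
\]
Since $k-1-J=\ell-2$, we have $Z_J/\mu_1=-J\lambda^\ell\theta+O(\theta^2)$. For $j>J$, we have $Z_j=O(1)$.

Let $p_j=\binom{k-1}{j}\mu_1^{k-1}\theta^{\ell j}$ be the probability that $k-1$ independent draws from $\mu$ contain $j$ copies of type $2$. We use (\ref{X}) and the identities
\[
J\binom{k-1}{J}=(\ell-1)\binom{k-1}{J-1},\qquad \ell\binom{k-1}{J-2}=(J-1)\binom{k-1}{J-1}.
\]
They give
\[
p_jZ_j=\mu_1^k\lambda^\ell\binom{k-1}{J-1}\theta^{\ell J+1}\big(c_j+O(\theta)\big),
\]
where
\[
c_{J-2}=-\frac{b(J-1)}{\ell+1},\qquad c_{J-1}=b(J-1),\qquad c_J=-(\ell-1),
\]
and all other $c_j$ are zero. The affine weight $\psi(j)=1+\ell(J-1-j)$ eliminates $b$:
\[
\sum_j\psi(j)c_j=-b(J-1)+b(J-1)+(\ell-1)^2=(\ell-1)^2.
\]
So for small $\theta$ we have $\sum_j\psi(j)p_jZ_j\ne0$ throughout $\mathcal K$. On the other hand,
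\[
\sum_j(k-1-j)\,p_jZ_j=(k-1)\mu_1Y_1,\qquad \sum_jj\,p_jZ_j=(k-1)\mu_2Y_2,
\]
and $\psi(j)$ is a linear combination of $k-1-j$ and $j$. Thus $Y_1$ and $Y_2$ do not both vanish at any point of $\mathcal K$, and Lemma \ref{L2} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T5}}]
If the game is not pairwise, apply Theorem \ref{T4}. If it is pairwise, then $G(q)=y-(y+z)q$, and regularity means that $y,z<0$ or $y,z>0$. In the first case apply Theorem \ref{T3}. In the second case, Theorem \ref{T1} with $\eta=0$ and part (2) of Theorem \ref{T2} give $\Delta_n=\Theta(1/n)$.
\end{proof}

\end{document}
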